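# Instability of the Distributed Accelerated Gradient Method on Networks That Keep Changing

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed accelerated gradient (DAG) method of Sharma, Narayanan and Balamurugan converges at rate $o(1/k^2)$ when its weight matrices tend geometrically to exact averaging. We ask whether the network may keep changing when all local costs have the same minimizer. Take any doubly stochastic network on which the cost-free iteration is exponentially stable, and which changes, or is asymmetric, by a fixed amount in every window of a fixed length. For step size $1/L$, we construct strongly convex costs with a common minimizer on which the expected error of DAG grows exponentially. For deterministic networks, a variant with bounded gradients also fails to converge. For i.i.d. networks, no smaller constant step size avoids such examples. On Erdős–Rényi graphs with $m$ agents, Laplacian weights and edge probability $10/(m+10)<p<1$, the instability occurs even though DAG converges on every strongly convex quadratic problem with a common minimizer.

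## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ \mathcal F(x)=\sum_{i=1}^m f_i(x), \tag{1}$$

where $m\ge2$ and the smooth convex cost $f_i$ is known only to agent $i$. In the DAG method [12], each agent takes a gradient step, averages with its current neighbors, and extrapolates. For costs with bounded gradients, [12, Theorem 2] gives objective errors $o(1/k^2)$, increments $o(1/k)$ and convergent iterates. Its Assumption 5c requires the weight matrices to approach exact averaging geometrically, and the authors name the convergence to a complete graph as a restriction.

For general costs, some such assumption is clearly needed: an optimal solution need not be a fixed point of DAG unless the averaging is exact. This obstruction disappears when the costs have a common minimizer, as in consistent linear systems and over-parameterized learning. On a fixed symmetric network, distributed Nesterov methods are then known to accelerate without further correction [11]. One might therefore hope to extend the results of [12] to well-connected time-varying networks for such costs. We show that this extension fails.

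**Contributions:** Our results concern costs with a common minimizer and networks on which the cost-free iteration is stable (Assumption 3 below).

1. For step size $1/L$ and *every* such network that keeps changing or stays asymmetric (Assumption 4), we give strongly convex costs in dimension $2m+2$ on which the expected error grows exponentially. The costs depend on the network only through the constants in these two assumptions. For i.i.d. networks, we give an example for each step size $s\le1/L$ (Theorem 4).
2. For deterministic networks and step size $1/L$, a variant with bounded gradients violates all four conclusions of [12, Theorem 2] (Theorem 4).
3. Among periodic or i.i.d. networks, DAG with step size $1/L$ converges in mean square for all strongly convex costs exactly when the network is constant and symmetric (Corollary 5).
4. On sufficiently dense Erdős–Rényi graphs, no strongly convex quadratic problem shows the instability (Proposition 6).

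**Paper organization:** Section 2 gives the assumptions and discusses earlier work. Section 3 recalls DAG and defines the costs. Section 4 proves the main theorem, and Section 5 applies it to specific networks.

**Notations:** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|$ for the spectral norm. We put $J=\frac1m\mathbf 1\mathbf 1^\top$ and $Q=I-J$. A superscript $i$ denotes an agent or the corresponding row of a matrix, and a bar denotes the average over agents. We identify $\mathbb C$ with $\mathbb R^2$, also when taking gradients. The imaginary unit is $\mathrm i$, and $\zeta^*$ is the conjugate of $\zeta$.

## 2. Model and Assumptions

At time $k\ge1$, the agents use a weight matrix $W_k$, which may be random. Let $\mathbb E_k$ denote expectation given $W_1,\dots,W_k$. For deterministic networks, all expectations can be ignored. We use the following assumptions.

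1. Each $f_i$ is convex with $L$-Lipschitz gradient, and one point $\tilde x$ minimizes every $f_i$.
2. Each $W_k$ is doubly stochastic.
3. There are $C_0>0$ and $\gamma_0\in(0,1)$ such that, for all $k\ge1$ and $a_{k-1},a_k\in\mathbf 1^\perp\subset\mathbb R^m$, the solution of $a_{j+1}=W_{j+1}(2a_j-a_{j-1})$ satisfies
$$\mathbb E_k|a_j|^2\le C_0\gamma_0^{\,j-k}\big(|a_k|^2+|a_{k-1}|^2\big)\qquad(j\ge k).$$
4. There are $P_0\in\mathbb N$ and $q>0$ such that, for all $k\ge1$,
$$\mathbb E_k\sum_{j=k+1}^{k+P_0}D_j\ge q,\qquad D_j=|W_j-W_{j-1}|^2+|W_j-W_j^\top|^2. \tag{2}$$

Assumption 3 excludes networks on which momentum prevents consensus even with zero costs. By Minkowski's inequality, it holds if $\mathbb E_k|W_{k+1}a|^2\le\delta^2|a|^2$ on $\mathbf 1^\perp$ for all $k$ and some $0\le\delta<1/3$. Assumption 4 holds for every periodic or i.i.d. network other than a constant symmetric one.

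The closest earlier work is that of Jakovetić, Xavier and Moura. They restrict the spectrum of the weights to keep consensus stable under momentum [3], and they report simulations in which their unmodified method fails under random link failures [4]. The lower bounds of [6] for time-varying networks use specially chosen graph sequences, whereas our network is given in advance. Nesterov's method can diverge on finite sums with a common minimizer when the summands are sampled [1, 10]. Those examples are quadratic. A momentum method that converges on quadratics but fails on another strongly convex function appears in [8]. Rotational gradient errors are known to obstruct acceleration when an adversarial oracle supplies them [13]. Here all gradients are exact, and the rotation has to come from the network.

## 3. DAG algorithm and the hard costs

```
Algorithm 1: DAG [12] (agent i)
Input: 0 < s ≤ 1/L, momentum coefficients β_k, v_{-1}^i = v_0^i = 0.
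for k = 0, 1, ... do
    y_k^i     = v_k^i + β_k (v_k^i − v_{k−1}^i)
    x_{k+1}^i = y_k^i − s ∇f_i(y_k^i)
    v_{k+1}^i = Σ_j (W_{k+1})_{ij} x_{k+1}^j
end
```

The choice in [12] is $\beta_k=(k-1)/(k+\alpha-1)$ for $k\ge1$, and $\beta_0$ is irrelevant. We allow any fixed sequence $\beta_k\in[0,1]$ with $\beta_k\to1$. We treat two cases:

- **Case (a):** $s=1/L$.
- **Case (b):** $0<s\le1/L$, and the $W_k$ are i.i.d.

Let $\theta\ge0$ be a smooth, compactly supported function on $\mathbb C^m$, and let $c_i\in\mathbb R^m$. For $(u,\zeta)\in\mathbb C^m\times\mathbb C$, define

$$\chi_i(u,\zeta)=\theta(u/\zeta)\,\big\langle \operatorname{Re}(u/\zeta)-c_i,\ \operatorname{Im}(\zeta^*u)\big\rangle,\qquad \chi_i(u,0)=0.$$

This function is smooth away from the origin and positively homogeneous of degree two. Hence the gradients $\nabla\chi_i$ are globally $\Lambda$-Lipschitz for some $\Lambda\ge1$. If $a\in\mathbb R^m$, then $\operatorname{Im}(\zeta^*u)$ vanishes at $u=\zeta a$. With $r_i(a)=\theta(a)(a-c_i)$, this gives

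$$\nabla_u\chi_i(\zeta a,\zeta)=\mathrm i\zeta\, r_i(a),\qquad \nabla_\zeta\chi_i(\zeta a,\zeta)=-\mathrm i\zeta\,\langle r_i(a),a\rangle. \tag{3}$$

Let $e_i$ be the $i$-th unit vector, and put

$$\varphi_i(u,\zeta)=\tfrac h2|u-\zeta e_i|^2+\tfrac12|\zeta|^2+\eta\big(\chi_i(u,\zeta)-\Lambda|u|^2\big).$$

The costs on $\mathbb C^m\times\mathbb C=\mathbb R^{2m+2}$ are defined by

$$s f_i(u,z)=\varphi_i(u,1+\omega z)+\frac{\lambda}{2\omega^2}\big(|1+\omega z|-1\big)_+^2, \tag{4}$$

where $0<h\le sL$, $0\le\lambda\le h/2$ and $\eta,\omega\in(0,1]$. The parameter $\omega$ is chosen last.

For small $\eta$, each $f_i$ is strongly convex with minimizer $\tilde x=(0,-1/\omega)$. The second derivative of $sf_i$ in a direction $(a,b)$ is almost everywhere at most

$$(h-\eta\Lambda)|a|^2+C\omega|a||b|+(C\omega^2+\lambda)|b|^2.$$

This is at most $h(|a|^2+|b|^2)$ for small $\omega$, so Assumption 1 holds.

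The average of $z$ behaves like a slow planar oscillator. The fast coordinate $u$ records the recent weight matrices, and $\chi_i$ turns this record into a torque on the oscillator. We will show that the torque is positive on average.

## 4. Divergence analysis

It is classical that a rotational force destabilizes a weakly damped oscillator [7]. We prove growth with an indefinite energy function, following Chetaev's method [5, Section 4.1]. The new ingredients are the costs (4) and the sign computation in Lemma 1. Assumptions 2–4 are in force through Theorem 4.

Write $v_k^i=(U_k^i,z_k^i)$, so that $U_k\in\mathbb C^{m\times m}$. Set

$$\zeta_k=1+\omega\bar z_k,\qquad d_k=\zeta_k-\zeta_{k-1},\qquad \xi_k^i=(z_k^i-\bar z_k)/\omega,$$

$$S_k=(U_k,U_{k-1},\xi_k,\xi_{k-1}),\qquad X_k=(\zeta_k,d_k,S_k).$$

Thus $X_0=(1,0,0)$. A hat denotes extrapolation: $\hat a_j=a_j+\beta_j(a_j-a_{j-1})$. Put $Y_j=\hat U_j$ and $\hat\zeta_j^i=\hat\zeta_j+\omega^2\hat\xi_j^i$. The map $N(\zeta)=(1-1/|\zeta|)_+\zeta$ is 1-Lipschitz. Algorithm 1 becomes

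$$U_{j+1}=W_{j+1}(Y_j-G_j),\qquad \xi_{j+1}=W_{j+1}(\hat\xi_j-Qg_j), \tag{5}$$

$$d_{j+1}=\beta_jd_j-\lambda N(\hat\zeta_j)-\omega^2\bar g_j, \tag{6}$$

where

$$G_j^i=\nabla_u\varphi_i(Y_j^i,\hat\zeta_j^i),\qquad g_j^i=\nabla_\zeta\varphi_i(Y_j^i,\hat\zeta_j^i)+\lambda\omega^{-2}\big(N(\hat\zeta_j^i)-N(\hat\zeta_j)\big).$$

The last term has modulus at most $\lambda|\hat\xi_j^i|$. Consequently,

$$|g_j|+|X_{j+1}|\le C|X_j|, \tag{7}$$

with $C$ independent of $\omega$ and $\lambda$.

We work on windows $k\le j<k+P$ with $k\ge1$, and $\sum_j$ denotes the sum over such a window. Constants $C$ and terms $O(1)$ are uniform in $k$ and $P$. Consider first the linear recursion

$$U_{j+1}=W_{j+1}\big((1-h)Y_j+E_j\big),\qquad Y_j=2U_j-U_{j-1}\qquad(j\ge k), \tag{8}$$

where the input $E_j$ is determined by $W_1,\dots,W_j$.

We choose $h$ so that (8) with zero input is exponentially stable in conditional mean square. In case (a), take $h=1$. In case (b), take $h\in(0,sL)$ small. To check this choice, note that the column averages in (8) obey a recursion whose characteristic roots have modulus $\sqrt{1-h}$. The second moments of the components in $\mathbf 1^\perp$ evolve by a fixed linear map. This map is continuous in $h$, and Assumption 3 makes its spectral radius less than one at $h=0$.

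Variation of constants and Minkowski's inequality now give, for some $\gamma_1<1$,

$$(\mathbb E_k|U_j|^2)^{1/2}\le C\gamma_1^{j-k}(|U_k|+|U_{k-1}|)+C\sum_{l=k}^{j-1}\gamma_1^{j-l}(\mathbb E_k|E_l|^2)^{1/2}. \tag{9}$$

Let $\mathcal G$ be the linear map $E\mapsto Y$ defined by (8) with $U_k=U_{k-1}=0$. It maps real sequences to real sequences. By (9), it is bounded, uniformly in $k$ and $P$, in the norm $\|E\|_P=(\mathbb E_k\sum_j|E_j|^2)^{1/2}$. Define

$$A=\mathcal G(hI),\qquad R_j^i=r_i(A_j^i),\qquad \tau_j=\langle R_j,A_j\rangle-h\operatorname{tr}(\mathcal GR)_j.$$

Up to a positive factor, $\tau_j$ will be the torque to first order in $\eta$.

**Lemma 1** *One can choose $\theta$ and $c_1,\dots,c_m$ so that $\mathbb E_k\sum_j\tau_j\ge\tau P-C$ for some $\tau>0$ and all $k,P$.*

*Proof.* **Case (a).** Take $c_i=0$, and let $\theta=1$ on the ball of radius 3. We have $A_k=0$, $A_{k+1}=2W_{k+1}$, and $A_j=2W_j-W_{j-1}$ for $j\ge k+2$. All rows have norm at most 3, so $R=A$. Moreover, $(\mathcal GR)_j=2W_jA_{j-1}-W_{j-1}A_{j-2}$ for $j\ge k+2$. Shifting indices gives

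$$\sum_j\tau_j=\sum_j\big(|A_j|^2-\langle A_j,W_{j+1}^\top\rangle\big)+O(1).$$

Since $|2a-b|^2=2|a|^2-|b|^2+2|a-b|^2$, the summand for $j\ge k+2$ equals

$$\tfrac12|A_j-W_{j+1}^\top|^2+|W_j-W_{j-1}|^2+\Big(|W_j|^2-\tfrac12|W_{j-1}|^2-\tfrac12|W_{j+1}|^2\Big). \tag{10}$$

The last bracket telescopes. Also,

$$W_{j+1}-W_{j+1}^\top=(A_j-W_{j+1}^\top)+(W_{j+1}-W_j)-(W_j-W_{j-1}).$$

Using $|a+b+c|^2\le3(|a|^2+|b|^2+|c|^2)$, we obtain $\sum_jD_{j+1}\le7\sum_j\tau_j+O(1)$. Assumption 4 proves the claim with $\tau=q/(7P_0)$.

**Case (b).** The variables $A_j$ and $R_j$ are independent of $W_1,\dots,W_k$. Taking expectations in (8) gives

$$\mathbb E(\mathcal GE)_j=\sum_{l=k}^{j-1}\Gamma_{j-l}\,\mathbb EE_l,$$

where the matrices $\Gamma_t$ decay geometrically by (9). Put $M=h\sum_{t\ge1}\Gamma_t$, and let $c_i$ be the $i$-th row of $M^\top$. Since $R$ is bounded,

$$\mathbb E\sum_j\tau_j=\sum_j\mathbb E\langle R_j,A_j-M^\top\rangle+O(1)=\sum_j\sum_{i=1}^m\mathbb E\big[\theta(A_j^i)|A_j^i-c_i|^2\big]+O(1). \tag{11}$$

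Extend the i.i.d. sequence to all integer times, and start (8), with input $hI$, at times tending to $-\infty$. By (9), the solutions converge in $L^2$ to a stationary solution $(U_j^\circ,A_j^\circ)$. Furthermore, $A_j-A_j^\circ\to0$ in $L^2$ as $j-k\to\infty$, and $\mathbb EA_j^\circ=M$.

Suppose that $A_j^\circ=M^\top$ almost surely. Then $M$ is symmetric and $U_j^\circ-M=\frac12(U_{j-1}^\circ-M)$. Stationarity forces $U_j^\circ=M$. Hence $M=W_{j+1}M_1$, where $M_1=(1-h)M+hI$. The matrix $M_1$ is invertible, because $M_1a=0$ implies $Ma=0$ and then $a=0$. Thus $W_{j+1}=MM_1^{-1}$ is constant and symmetric, contrary to Assumption 4.

So $A_j^\circ\ne M^\top$ with positive probability. If $\theta=1$ on a sufficiently large ball, the $j$-th summand of (11) has a positive limit as $j-k\to\infty$. ∎

The *frozen iteration* is (5), started from $S_k$, with $\beta_j=1$, $\lambda=0$, and every $\hat\zeta_j^i$ replaced by $\zeta_k$. We mark its variables with primes. Its torque is $T_j'=-\operatorname{Im}(\zeta_k^*\bar g_j')$.

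**Lemma 2** *For sufficiently small $\eta$, there are $\tau',C'>0$, independent of $k$ and $P$, such that for all sufficiently large $P$ and all $k$,*

$$\mathbb E_k\sum_jT_j'\ge\tau'P|\zeta_k|^2-C'|S_k|^2,\qquad \mathbb E_k|S_{k+P}'|^2\le\tfrac12|S_k|^2+C'|\zeta_k|^2. \tag{12}$$

*Proof.* Write $\zeta=\zeta_k$. In this proof, $C$ is also independent of small $\eta$. The sequence $U'$ solves (8) with input $h\zeta I-\eta\Psi(Y_j')$, where row $i$ of $\Psi(Y)$ is $\nabla_u\chi_i(Y^i,\zeta)-2\Lambda Y^i$. The map $\Psi$ is Lipschitz, and

$$|\Psi(Y_j')|+|g_j'|\le C(|Y_j'|+|\zeta|).$$

Apply (9) and the discrete Gronwall inequality to $U'$, taking $\eta$ so small that $\gamma_1(1+C\eta)\le(1+\gamma_1)/2$. By Assumption 3, an estimate of the form (9) also holds for $\xi'$, with input $-Qg'$. Together these give, for some $\gamma_2<1$,

$$\mathbb E_k|S_j'|^2\le C\gamma_2^{j-k}|S_k|^2+C|\zeta|^2.$$

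This proves the second inequality in (12). It also gives $\|\Psi(Y')\|_P\le C(|S_k|+\sqrt P|\zeta|)$, so (9) yields

$$\|Y'-\zeta A\|_P\le C\big(|S_k|+\eta\sqrt P|\zeta|\big). \tag{13}$$

By (3), $\Psi(\zeta A_j)=\zeta(\mathrm iR_j-2\Lambda A_j)$. A second application of (9), using (13), gives

$$\big\|Y'-\zeta A+\eta\zeta\,\mathcal G(\mathrm iR-2\Lambda A)\big\|_P\le C\big(|S_k|+\eta^2\sqrt P|\zeta|\big). \tag{14}$$

From the definition of $\varphi_i$,

$$mT_j'=h\operatorname{Im}(\zeta^*\operatorname{tr}Y_j')-\eta\sum_{i=1}^m\operatorname{Im}\big(\zeta^*\nabla_\zeta\chi_i(Y_j'^{\,i},\zeta)\big).$$

Use (14) in the first term, and (13) and (3) in the second. Since $A$ and $\mathcal GA$ are real, we obtain

$$\big\|(mT_j'-\eta|\zeta|^2\tau_j)_j\big\|_P\le C|\zeta|\big(|S_k|+\eta^2\sqrt P|\zeta|\big).$$

Cauchy–Schwarz, Lemma 1 and the bound $\sqrt P|\zeta||S_k|\le\eta^2P|\zeta|^2+\eta^{-2}|S_k|^2$ now give

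$$m\,\mathbb E_k\sum_jT_j'\ge(\eta\tau P-C\eta^2P-C)|\zeta|^2-C\eta^{-2}|S_k|^2.$$

Fix $\eta$ with $C\eta\le\tau/2$, and take $P$ large. ∎

We return to the actual iteration. Define the angular momentum and the energy function

$$\ell_k=\omega^{-2}\operatorname{Im}(\zeta_k^*d_k),\qquad V_k=\ell_k-K_1|S_k|^2+K_2\operatorname{Re}(\zeta_k^*d_k).$$

Put $\lambda_j=\lambda(1-1/|\hat\zeta_j|)_+\in[0,\lambda]$. Since $\operatorname{Im}(\zeta_{j+1}^*d_{j+1})=\operatorname{Im}(\zeta_j^*d_{j+1})$, equation (6) gives the exact identity

$$\ell_{j+1}=\beta_j(1-\lambda_j)\ell_j-\operatorname{Im}(\zeta_j^*\bar g_j). \tag{15}$$

Let $\Pi_k=\prod_{j=k}^{k+P-1}\beta_j(1-\lambda_j)$.

**Lemma 3** *There are $P\in\mathbb N$, $K_1,K_2>0$ and $\varepsilon\in(0,h/2]$ such that, if $\omega,\lambda\le\varepsilon$ and $1-\beta_j\le\varepsilon$ for all $j\ge k$, then*

$$\mathbb E_k[V_{k+P}-\Pi_kV_k]\ge|X_k|^2. \tag{16}$$

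*Proof.* Take $K_1=2(C'+3)$. Fix $P$ so that Lemma 2 applies and $\tau'P\ge K_1C'+3$. Constants $C_P$ may depend on $P$, but not on $k,\omega,\lambda,\varepsilon$ or $K_2$.

For $k\le j\le k+P$, equations (6) and (7) give

$$|d_j-d_k|+|\zeta_j-\zeta_k-(j-k)d_k|\le C_P\varepsilon|X_k|.$$

In particular, $|\hat\zeta_j^i-\zeta_k|\le C_P(|d_k|+\varepsilon|X_k|)$. The gradients of $\varphi_i$ are Lipschitz, so induction in (5) yields

$$|S_j-S_j'|+|g_j-g_j'|\le C_P\big(|d_k|+\varepsilon|X_k|\big). \tag{17}$$

Every partial product of the factors in $\Pi_k$ lies in $[1-2P\varepsilon,1]$. With $\rho=|X_k||d_k|+\varepsilon|X_k|^2$, these estimates and (15) imply

$$\begin{aligned}
\ell_{k+P}-\Pi_k\ell_k&\ge\textstyle\sum_jT_j'-C_P\rho,\\
\Pi_k|S_k|^2-|S_{k+P}|^2&\ge|S_k|^2-|S_{k+P}'|^2-C_P\rho,\\
\operatorname{Re}(\zeta_{k+P}^*d_{k+P})-\Pi_k\operatorname{Re}(\zeta_k^*d_k)&\ge P|d_k|^2-C_P\varepsilon|X_k|^2.
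\end{aligned}$$

Add them with weights $1,K_1,K_2$ and use (12). After enlarging $C_P$, the left side of (16) is at least

$$3|\zeta_k|^2+3|S_k|^2+K_2|d_k|^2-C_P|X_k||d_k|-C_P(1+K_2)\varepsilon|X_k|^2.$$

We have $C_P|X_k||d_k|\le|X_k|^2+C_P^2|d_k|^2$. It therefore suffices to take $K_2=3+C_P^2$, and then $\varepsilon\le h/2$ with $C_P(1+K_2)\varepsilon\le1$. This choice also ensures $C_P\varepsilon\le1/4$ in (17). ∎

We can now prove the main result.

**Theorem 4** *Let Assumptions 2–4 hold, let $\beta_k\in[0,1]$ tend to one, and let $n=2m+2$.*

1. *In cases (a) and (b), there are strongly convex costs satisfying Assumption 1, and a constant $c>0$, such that*
$$\mathbb E\big[\mathcal F(\bar v_k)-\mathcal F(\tilde x)\big]\ge e^{ck}\quad\text{for all sufficiently large }k.$$
2. *In case (a), if the network is deterministic, there are costs with bounded gradients satisfying Assumption 1 for which the iterates are bounded and*
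$$\limsup_{k\to\infty}\big(\mathcal F(\bar v_k)-\mathcal F(\tilde x)\big)>0,\qquad \limsup_{k\to\infty}|\bar v_{k+1}-\bar v_k|>0.$$

*In case (a), the costs depend only on $m,L,C_0,\gamma_0,P_0,q$ and the sequence $(\beta_k)$.*

*Proof.* Take $\lambda=0$ for part 1 and $\lambda=\varepsilon$ for part 2. In both parts, $\Pi_k$ is deterministic. Choose $k_0\ge1$ with $1-\beta_j\le\varepsilon$ for $j\ge k_0$, and put $\nu_k=\mathbb EV_k$. For $\omega\le\varepsilon$, Lemma 3 gives

$$\nu_{k+P}\ge\Pi_k\nu_k+\mathbb E|X_k|^2,\qquad 0<\Pi_k\le1\qquad(k\ge k_0). \tag{18}$$

**The energy becomes positive.** By (7), (15) and $\ell_0=0$, there is an integer $K_3\ge1$, independent of $\omega$, with $\nu_k\ge-K_3$ for $k_0\le k<k_0+P$. Put $k_1=k_0+(2K_3+1)P$.

Since $N(1)=0$, induction in (6) gives $|\zeta_k-1|=O(\omega^2)$ for $k\le k_1$, uniformly over the network. Take $\omega$ so small that $|\zeta_k|^2\ge1/2$ on this range. Then (18) gives $\nu_{k+P}\ge\min\{\nu_k,0\}+1/2$ for $k_0\le k<k_1$. Thus $\nu_k>0$ for $k_1\le k<k_1+P$, and by (18) for every $k\ge k_1$.

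With $K_4=\omega^{-2}+K_2$, we have $V_k\le K_4|\zeta_k||d_k|\le K_4|X_k|^2$. Therefore

$$\nu_{k+P}\ge(\Pi_k+1/K_4)\,\nu_k,\qquad \nu_{k+P}\ge\mathbb E|X_k|^2\qquad(k\ge k_1). \tag{19}$$

**Part 1.** Here $\Pi_k\to1$, so $\nu_k$ grows exponentially. By (7) and (19), $\mathbb E|X_k|^2\le C_P\nu_k$ for $k\ge k_1+P$. Cauchy–Schwarz then gives

$$\nu_k^2\le K_4^2\,\mathbb E|\zeta_k|^2\,\mathbb E|d_k|^2\le K_4^2C_P\,\nu_k\,\mathbb E|\zeta_k|^2.$$

Hence $\mathbb E|\zeta_k|^2$ grows exponentially. The claim follows from $|\bar v_k-\tilde x|\ge|\zeta_k|/\omega$ and strong convexity.

**Part 2.** We first show that the iterates are bounded. By (12) and (17), for $k\ge k_0$,

$$|S_{k+P}|\le\big(2^{-1/2}+\tfrac14\big)|S_k|+C_P(|\zeta_k|+|d_k|).$$

The first coefficient is less than one. Using (7) for the initial times and $\zeta_0=1$, we get

$$\max_{j\le k}|X_j|\le K_5\max_{j\le k}|\zeta_j|,$$

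where $K_5$ is independent of $k$ and $\omega$. Since $|\zeta-N(\zeta)|\le1$, equations (6) and (7) give

$$\big|\zeta_{j+1}-(1-\lambda)\big((1+\beta_j)\zeta_j-\beta_j\zeta_{j-1}\big)\big|\le\lambda+C\omega^2|X_j|.$$

The homogeneous recursion on the left is uniformly exponentially stable, because its limiting characteristic roots have modulus $\sqrt{1-\lambda}$. Hence

$$\max_{j\le k}|\zeta_j|\le K_6\Big(1+\omega^2\max_{j\le k}|X_j|\Big),$$

with $K_6$ independent of $k$ and $\omega$. Choosing $\omega^2K_5K_6\le1/2$ proves boundedness.

If $\zeta_k\to0$, then $\lambda_j=0$ eventually and $\Pi_k\to1$. By (19), $V_k\to\infty$, which contradicts boundedness. If $d_k\to0$, then $|X_k|^2\le V_{k+P}\le K_4|\zeta_{k+P}||d_{k+P}|\to0$, so again $\zeta_k\to0$. This proves both assertions about upper limits.

Finally, choose a closed ball containing $\tilde x$ and all $y_k^i,v_k^i$. Let $B$ exceed the maximum of every $|\nabla f_i|$ on this ball. Replace $f_i$ by

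$$x\mapsto\min_w\{f_i(w)+B|x-w|\}.$$

This function is convex and $B$-Lipschitz. Its gradient is $L$-Lipschitz, since its convex conjugate is that of $f_i$ restricted to a ball. It agrees with $f_i$ wherever $|\nabla f_i|\le B$, so the iterates and their objective values are unchanged. ∎

By convexity, part 2 also rules out convergence of all the local objective values to the optimum, and hence of all the local iterates to optimal solutions. So all four conclusions of [12, Theorem 2] fail. For periodic and i.i.d. networks, Theorem 4 has a converse.

**Corollary 5** *Let Assumptions 2 and 3 hold, and let $\beta_k\in[0,1]$ tend to one. Suppose that the network is deterministic and periodic with $s=1/L$, or i.i.d. with $0<s\le1/L$. Then $v_k^i\to\tilde x$ in mean square, for every agent, every dimension and all strongly convex costs satisfying Assumption 1, if and only if the $W_k$ are almost surely equal to one symmetric matrix.*

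*Proof.* Necessity follows from Theorem 4. For sufficiency we use the familiar view of a fixed symmetric network as a quadratic penalty (see, e.g., [11]). Let $W_k=W$, acting on stacked vectors. Every eigenvalue $w$ of $W$ exceeds $-1/3$. Otherwise $t^2-2wt+w$ has a root $t\le-1$, contrary to Assumption 3. Thus $\widetilde W=(W^2)^{1/2}$ satisfies $I+W-2\widetilde W\succeq0$.

The function $\frac12|x|^2-s\sum_if_i(x^i)$ is convex, and its gradient has Lipschitz constant less than one. Its convex conjugate $\phi$ is therefore $(1+\mu)$-strongly convex for some $\mu>0$, and $y_k\in\partial\phi(x_{k+1})$. The function $\Phi(x)=\phi(x)-\frac12\langle x,Wx\rangle$ is strongly convex with minimizer $\mathbf 1\otimes\tilde x$.

Put $\Delta_k=x_k-x_{k-1}$. For $k\ge2$ we have $W(\beta_k\Delta_k-\Delta_{k+1})\in\partial\Phi(x_{k+1})$. Hence

$$\Phi(x_{k+1})-\Phi(x_k)\le\beta_k\langle W\Delta_k,\Delta_{k+1}\rangle-\tfrac12\langle(I+W)\Delta_{k+1},\Delta_{k+1}\rangle-\tfrac\mu2|\Delta_{k+1}|^2.$$

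The first term on the right is at most $\frac12\langle\widetilde W\Delta_k,\Delta_k\rangle+\frac12\langle\widetilde W\Delta_{k+1},\Delta_{k+1}\rangle$. So $\Phi(x_k)+\frac12\langle\widetilde W\Delta_k,\Delta_k\rangle$ decreases by at least $\frac\mu2|\Delta_{k+1}|^2$ per step. It follows that $\Delta_k\to0$, and so the subgradients above tend to zero. Strong convexity gives $x_k\to\mathbf 1\otimes\tilde x$, and $v_k=Wx_k$ has the same limit. ∎

Theorem 4 is consistent with the known guarantees on time-varying networks in [2, 4, 9]. Those use a growing number of consensus rounds, vanishing step sizes, or gradient tracking.

## 5. Examples of Networks

For a graph with Laplacian $\mathcal L$, we use the weights $I-\mathcal L/m$. They satisfy Assumptions 5a and 5b of [12], and they equal $J$ for the complete graph. In the first three examples, $s=1/L$.

**One rare link failure.** Let the graph be complete, except that one link is absent once every $T\ge3$ steps. Two consecutive applications of $J$ annihilate the recursion in Assumption 3. Both parts of Theorem 4 therefore apply, however large $T$ is.

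**One missing link at a time.** Let $m\ge7$. At each step, remove from the complete graph one link different from the previous one. Then $\|W_k-J\|=2/m<1/3$, and Assumptions 3 and 4 hold with constants depending only on $m$. A single problem makes DAG diverge for every such sequence, and hence on every sample path if the links are chosen at random.

**Nearly exact averaging.** Alternate between $J$ and $J+\delta Q$, for any $0<\delta<1/3$. Theorem 4 applies, although Corollary 5 gives convergence with either matrix held fixed. Switching permanently to $J$ after time $T$ gives a network with $\|W_k-J\|\le2\delta\gamma^k$, where $\gamma=2^{-1/T}$. This network satisfies Assumption 5c of [12]. On one fixed problem, its error at time $T$ is at least $e^{cT}$ for large $T$. Without bounded gradients, the constant in an $O(1/k^2)$ bound must therefore be at least exponential in $1/(1-\gamma)$.

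**Random graphs.** The experiments in [12] use 20 agents and random graphs whose edge probability rises from $0.8$ to $1$. With our weights, the next result covers every fixed probability in $[0.8,1)$ for that number of agents.

**Proposition 6** *Let the graphs be independent Erdős–Rényi graphs with edge probability $10/(m+10)<p<1$ and weights $I-\mathcal L/m$. Let $0<s\le1/L$, and let $\beta_k\in[0,1]$ tend to one. Then DAG converges geometrically in mean square for all strongly convex quadratic costs satisfying Assumption 1. Its expected error grows exponentially for some strongly convex costs satisfying Assumption 1.*

*Proof.* The Laplacian $\mathcal L_e$ of a single edge satisfies $\mathcal L_e^2=2\mathcal L_e$, and $\sum_e\mathcal L_e=mQ$. Independence of the edges gives

$$\mathbb EW_k=I-pQ,\qquad \mathbb E(W_k-\mathbb EW_k)^2=\sigma^2Q,\qquad \sigma^2=2p(1-p)/m.$$

The lower bound on $p$ says that $5\sigma^2<p^2$.

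For quadratic costs, translate $\tilde x$ to zero and put $H=I-s\operatorname{diag}(\nabla^2f_i)$, so that $0\preceq H\prec I$. First let $\beta_k=1$, with arbitrary initial data. For $u_k=H^{1/2}v_k$ we have

$$x_{k+1}=H^{1/2}(2u_k-u_{k-1}),\qquad u_{k+1}=M(2u_k-u_{k-1})+H^{1/2}w_{k+1},$$

where now $M=H^{1/2}(I-pQ)H^{1/2}$ and $w_k=(W_k-\mathbb EW_k)x_k$. The $w_k$ are martingale differences, with $Qw_k=w_k$ and $\mathbb E|w_k|^2=\sigma^2\mathbb E|Qx_k|^2$.

We have $0\preceq M\prec I$ and $pH^{1/2}QH^{1/2}=H-M\preceq I-M$. Therefore $QH^{1/2}=K(I-M)^{1/2}$ for a matrix $K$ with $\|K\|^2\le1/p$.

For $\mu\in[0,1)$, define $a_{-1}=0$, $a_0=1$, $\pi_t(\mu)=2a_t-a_{t-1}$ and $a_{t+1}=\mu\pi_t(\mu)$. These sequences decay geometrically. The sums $\Sigma_0=\sum a_t^2$, $\Sigma_1=\sum a_ta_{t-1}$ and $\Sigma=\sum\pi_t^2$ satisfy

$$\Sigma=5\Sigma_0-4\Sigma_1,\qquad \Sigma_0=1+\mu^2\Sigma,\qquad \Sigma_1=\mu(2\Sigma_0-\Sigma_1).$$

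Solving these equations gives

$$(1-\mu)^2\sum_{t\ge0}\pi_t(\mu)^2=\frac{5-3\mu}{1+3\mu}\le5.$$

The contribution of $w_l$ to $Qx_{l+t+1}$ is $K(I-M)\pi_t(M)K^\top w_l$. By orthogonality of martingale differences,

$$\sum_{k\le T}\mathbb E|Qx_k|^2\le C+\frac{5\sigma^2}{p^2}\sum_{k\le T}\mathbb E|Qx_k|^2,$$

where $C$ accounts for the initial data and is independent of $T$. Thus $\sum_k\mathbb E|w_k|^2<\infty$. The recursion for $u_k$ is stable, so $\sum_k\mathbb E|v_k|^2<\infty$ for all initial data. The linear map that propagates the second moments of $(v_k,v_{k-1})$ therefore has spectral radius less than one. When $\beta_k\to1$, the corresponding maps converge to this one, which proves the first assertion.

The same computation on $\mathbf 1^\perp$, with $H=I$ and $M=(1-p)I$, verifies Assumption 3. Assumption 4 holds because $0<p<1$. Theorem 4, case (b), gives the second assertion. ∎

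A large fixed number of consensus rounds does not remove the instability. For any $p\in(0,1)$, a product $W$ of $r$ independent such matrices satisfies $\mathbb E|Wa|^2\le(1-p)^r|a|^2$ on $\mathbf 1^\perp$. It equals each of $I$ and $J$ with positive probability. So Theorem 4 applies whenever $(1-p)^r<1/9$.

## 6. Conclusion

The guarantees of DAG do not extend to any network satisfying Assumptions 2–4, even when all agents have the same minimizer. At step size $1/L$, identity (10) explains why: changes in the weights and asymmetry both contribute torque of the same sign.

Our results have several limitations. For Erdős–Rényi graphs, we prove growth in expectation with unbounded gradients, and we do not determine the almost sure behavior. For networks that are not i.i.d., we treat only $s=1/L$. Our costs are not twice differentiable at their minimizer. Finally, the analysis does not cover networks whose variation tends slowly to zero, or momentum coefficients bounded away from one.

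## References

[1] M. Assran and M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. In *International Conference on Machine Learning*, 2020.

[2] A. I. Chen and A. Ozdaglar. A fast distributed proximal-gradient method. In *50th Allerton Conference on Communication, Control, and Computing*, pages 601–608, 2012.

[3] D. Jakovetić, J. Xavier, and J. M. F. Moura. Fast distributed gradient methods. *IEEE Transactions on Automatic Control*, 59(5):1131–1146, 2014.

[4] D. Jakovetić, J. Xavier, and J. M. F. Moura. Convergence rates of distributed Nesterov-like gradient methods on random networks. arXiv:1308.0916, 2013.

[5] H. K. Khalil. *Nonlinear Systems*. Prentice Hall, third edition, 2002.

[6] D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. In *Advances in Neural Information Processing Systems*, 2021.

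[7] R. Krechetnikov and J. E. Marsden. Dissipation-induced instabilities in finite dimensions. *Reviews of Modern Physics*, 79:519–553, 2007.

[8] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1):57–95, 2016.

[9] H. Li and Z. Lin. Accelerated gradient tracking over time-varying graphs for decentralized optimization. arXiv:2104.02596, 2021.

[10] C. Liu and M. Belkin. Accelerating SGD with momentum for over-parameterized learning. arXiv:1810.13395, 2018.

[11] Z. Ren, L. Wang, and G. Shi. Distributed Nesterov flows for multi-agent optimization. arXiv:2604.17311, 2026.

[12] C. Sharma, V. Narayanan, and P. Balamurugan. A simple and fast distributed accelerated gradient method.

[13] A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
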